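\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Randomized Online Matching with Vertex Locking Beats $1-1/e$, with Applications to Age and Quality of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age and quality of information (AQI) problem of Rajaraman, Vaze and Reddy is an online tradeoff between utility, delay and energy. They model it by two allocation problems in which slots lock over time, and prove a competitive ratio of $1/2$ for both. We give better randomized algorithms against an oblivious adversary. For online maximum-weight matching with vertex locking, with arbitrary nonnegative weights, we achieve $0.63216>1-1/e$. The best earlier ratio that we know of is $0.6$. It comes from matching with free disposal, where $1-1/e$ cannot be exceeded. For online resource allocation with locking, we achieve $1-1/e$ when the objective is a sum over bins of gross substitutes valuations, which need not be monotone. The ratio $0.63216$ holds for binary AQI, and for general AQI when delay is charged for every sub-packet. When delay is charged only for the last sub-packet, as in the original formulation, we show that no constant ratio is possible, contrary to the earlier claim.
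\end{abstract}

\section{Introduction}
Consider a transmitter that receives samples from several sources. Each sample is a packet made of sub-packets. Sending more sub-packets improves quality, sending them early keeps the information fresh, and sending many in one slot takes a convex amount of energy. The age and quality of information (AQI) problem \cite{rvr} asks for an online schedule that maximizes utility minus the delay and energy costs, with no assumption on the arrivals.

Rajaraman, Vaze and Reddy \cite{rvr} study it through two abstract problems. In both, an arriving item reveals its value for all future slots and may wait, while the content of a slot becomes final when the slot \emph{locks}. The first problem is maximum-weight matching with vertex locking. The second is resource allocation with locking under a monotone submodular objective. For each they give a deterministic algorithm that earns half of the offline optimum. A closely related $1/2$-competitive matching algorithm is due to Ashlagi et al.\ \cite{ashlagi}.

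Better ratios for the matching problem follow from edge-weighted online matching with free disposal \cite{fkmmp}. There each item is assigned on arrival and each slot keeps its heaviest item, so every algorithm for that model also respects locking. Randomized ratios of $0.5086$ \cite{fhtz} and $0.5368$ \cite{bc} are known, and Farhadi and Hajiaghayi recently reached $0.6$ with a computer-assisted proof \cite{fh}. To our knowledge, $0.6$ is the best ratio in the literature that applies to vertex locking. No free disposal algorithm has a ratio above $1-1/e=0.63212\ldots$ \cite{kvv}.

Packet scheduling with deadlines is the special case in which an item has one fixed weight on an interval of slots. There the optimal deterministic ratio is $(\sqrt5-1)/2$ \cite{vcjs}, the randomized algorithm RMix achieves $1-1/e$ \cite{rmix}, and no randomized algorithm exceeds $4/5$ \cite{cf}. These algorithms depend on the interval structure and are not defined for arbitrary edge weights.

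The resource allocation problem contains online submodular welfare maximization. Hence no polynomial-time algorithm beats $1/2$ for all monotone submodular objectives unless $\mathrm{NP}=\mathrm{RP}$ \cite{kpv}. We therefore work with a structured class of objectives.

\subsection{Contributions}
All our algorithms are randomized, and their guarantees hold in expectation on every input fixed in advance.
\begin{itemize}
\item For matching with vertex locking we achieve the ratio $0.63216$ (Theorem~\ref{thm:match}). This improves \cite[Theorem 1]{rvr} for arbitrary weights, and it improves the ratio $0.6$ implied by \cite{fh}. The margin over $1-1/e$ is very small, but it shows that locking is strictly easier than free disposal. The ratio carries over to binary AQI, and to general AQI with delay charged per sub-packet.

\item For resource allocation with locking we achieve $1-1/e$ when each bin has its own gross substitutes valuation (Theorem~\ref{thm:gs}). On this class, this improves the $1/2$ of \cite[Theorem 2]{rvr} and removes the monotonicity assumption, which energy costs violate.

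\item In \cite{rvr}, the ratio $1/2$ is also claimed for general AQI with delay charged only for the last sub-packet. We show that this version has no constant competitive ratio, even with randomization and with linear utility and delay functions (Theorem~\ref{thm:hard}).
\end{itemize}

The main idea is to let each item post a random price whose scale is \emph{the increase that its arrival causes in the offline optimum}. Random prices, and their analysis by deleting one item, come from the Ranking algorithm and its vertex-weighted version \cite{kvv,agkm,djk,effs}. Our choice of scale makes that analysis work with edge weights. To pass $1-1/e$, a small random fraction of the items reserve slots instead of posting prices. They choose the slots by the exponential averaging rule of Feldman et al.\ \cite{fkmmp}. The main technical step is to bound the harm that reservations do to the priced items.

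\section{System Model}
Time is slotted. Packet $p$ arrives in slot $A_p$ with $k_p$ sub-packets. On arrival it reveals a concave utility $D_p$ with $D_p(0)=0$, and a delay cost $C_p$. Sending $x$ sub-packets in one slot costs energy $g(x)$, where $g$ is known and convex and $g(0)=0$. The packet weights of \cite{rvr} are absorbed into $D_p$ and $C_p$. To keep instances finite, we assume known bounds on the horizon and on the number of sub-packets. No guarantee depends on these bounds.

Suppose that $n$ sub-packets of $p$ are sent, in slots $A_p\le t_1\le\dots\le t_n$. If $n=0$, the value of $p$ is $V_p=0$. Otherwise we consider two ways of charging delay:
\begin{align}
V_p&=D_p(n)-\sum_{i=1}^n C_p(t_i-A_p+1) &&\text{(per-sub-packet delay)},\label{eq:per}\\
V_p&=D_p(n)-C_p(t_n-A_p+1) &&\text{(last-sub-packet delay)}.\label{eq:last}
\end{align}
The model of \cite{rvr} is \eqref{eq:last}. The two agree in the \emph{binary} case, where every $k_p=1$.

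\begin{problem}[AQI]\label{prob:aqi}
Choose the transmissions online to maximize $\sum_pV_p-\sum_t g(x_t)$, where $x_t$ is the number of sub-packets sent in slot $t$.
\end{problem}

We write $\alg$ for the value of the online algorithm and $\opt$ for the optimal offline value. An algorithm has \emph{ratio} $c$ if $\E[\alg]\ge c\cdot\opt$ on every input fixed in advance. Thus ``2-competitive'' in \cite{rvr} means ratio $1/2$. We write $z^+=\max(z,0)$, and $\mathbf x(X)=\sum_{r\in X}\mathbf x_r$ for a vector $\mathbf x$.

\begin{definition}[Gross substitutes \cite{kc}]\label{def:gs}
Let $v:2^R\to\mathbb R$ with $v(\emptyset)=0$. A set is \emph{demanded} at prices $\mathbf x\in\mathbb R^R$ if it maximizes $v(X)-\mathbf x(X)$. The function $v$ is \emph{gross substitutes} (GS) if, whenever $\mathbf x\le\mathbf x'$ and $X$ is demanded at $\mathbf x$, some set demanded at $\mathbf x'$ contains every $r\in X$ with $\mathbf x_r=\mathbf x'_r$.
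\end{definition}

Additive functions are GS, and so are unit-demand functions $X\mapsto\max_{r\in X}w_r$ with $w\ge0$.

\begin{rem}\label{rem:gs}
We use the following known fact. If $v_1,\dots,v_m$ are GS, then their convolution
\[
X\mapsto\max\Big\{\sum_i v_i(X_i): X_1,\dots,X_m\text{ partition }X\Big\}
\]
is submodular. For monotone functions, the convolution is GS \cite{lln}, and GS functions are submodular \cite{gs}. The general case follows by adding $M|X|$ to every $v_i$, with $M$ large. This makes each $v_i$ monotone, preserves Definition~\ref{def:gs}, and adds $M|X|$ to the convolution.
\end{rem}

\section{Binary AQI Problem}\label{sec:binary}
As in \cite{rvr}, we treat the binary case through a matching problem.

\begin{problem}[Online Maximum-Weight Matching with Vertex Locking]\label{prob:match}
A finite set $B$ of right nodes is known. Each left node $a\in A$ arrives at a time $T_a$ and reveals weights $w_{ab}\ge0$ for all $b\in B$. Each $b$ locks at a time $T_b$, and we set $w_{ab}=0$ if $T_a>T_b$. When $b$ locks, it is either left unmatched forever, or matched permanently to an unmatched left node that has arrived. The goal is to maximize the weight of the matching.
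\end{problem}

Tentative assignments, which \cite{rvr} also allows, do not affect the value and are omitted. Arrivals at time $t$ precede locks at time $t$, and other simultaneous events are put in a fixed order.

Binary AQI reduces to Problem~\ref{prob:match} through the energy sub-slots of \cite{rvr}. The same reduction works for any $k_p$ under \eqref{eq:per}, so we state it in that form.
\begin{enumerate}
\item The left nodes are the pairs $(p,i)$ with $1\le i\le k_p$. They arrive at time $A_p$.
\item The right nodes are the sub-slots $(t,j)$ with $j\ge1$. They lock at time $t$.
\item For $t\ge A_p$, the weight between $(p,i)$ and $(t,j)$ is
\[
\big[D_p(i)-D_p(i-1)-C_p(t-A_p+1)-g(j)+g(j-1)\big]^+ .
\]
\end{enumerate}
By telescoping, every schedule gives a matching of at least the same value. Conversely, whenever an edge of positive weight between $(p,i)$ and $(t,j)$ is chosen, send the next unsent sub-packet of $p$ in slot $t$. Any $n$ distinct increments of $D_p$ sum to at most $D_p(n)$, and any $x$ distinct increments of $g$ sum to at least $g(x)$. So this online schedule is worth at least the weight of the matching.

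We now describe the algorithm. For $X\subseteq A$, let $W(X)$ be the maximum weight of a matching between $X$ and \emph{all} of $B$, including nodes that have already locked. Let $A_{<a}$ be the set of nodes that arrive before $a$. The \emph{share} of $a$ is
\begin{equation}\label{eq:share}
\Delta_a=W(A_{<a}\cup\{a\})-W(A_{<a}).
\end{equation}
It can be computed when $a$ arrives. Fix the constants
\[
K=1000,\quad L=1300,\quad \eta=6\cdot10^{-6},\quad \varepsilon=K\eta=0.006,\quad q=L\eta=0.0078,
\]
\[
\gamma=1+\frac1K,\qquad y_0=\exp\Big(-\frac{1-\varepsilon}{1-q}\Big).
\]
Every right node $b$ keeps a list of $L$ entries, which are initially placeholders of weight $0$. If the weights on the list are $z_1\ge\dots\ge z_L$, the \emph{threshold} of $b$ is the weighted average
\[
\beta_b=\sum_{i=1}^L\lambda_iz_i,\qquad \lambda_i=\frac{\gamma^{i-1}(\gamma-1)}{\gamma^L-1}.
\]
Every left node $a$ independently draws one \emph{mode}, as follows.
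\begin{itemize}
\item For each $j\in\{1,\dots,K\}$, with probability $\eta$, its request $(a,j)$ is \emph{active}.
\item Otherwise $a$ is \emph{priced}, with price $\pi_a=y_a\Delta_a$. The unconditional density of $y_a$ is $(1-q)/y$ on $[y_0,1]$.
\end{itemize}
The total probability is $K\eta+(1-q)\ln(1/y_0)=1$. The \emph{bid} of a priced node $a$ at $b$ is $w_{ab}-\pi_a$.

\begin{algorithm}[H]
\caption{Prices and reservations for Problem~\ref{prob:match}}\label{alg:match}
\begin{algorithmic}[1]
\Procedure{Arrive}{$a$}
\State Compute $\Delta_a$ and draw the mode of $a$.
\For{$j=1,\dots,K$}
\State Find an unlocked $b$, if there is one, that maximizes $w_{ab}-\beta_b$.
\If{$w_{ab}>\beta_b$}
\State Replace a lightest entry on the list of $b$ by request $(a,j)$, with weight $w_{ab}$. Update $\beta_b$.
\EndIf
\EndFor
\EndProcedure
\Procedure{Lock}{$b$}
\If{the list of $b$ contains an active request}
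\State Call $b$ \emph{reserved}, and match it to the owner of a heaviest active request on its list.
\ElsIf{some unmatched priced node has a positive bid at $b$}
\State Match $b$ to the one with the highest bid, and call that node \emph{sold}.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Ties between bids are broken by arrival order. Ties in the list updates are broken by a fixed rule that ignores the modes. Hence \emph{the shares and the lists depend only on the input}. A node has at most one active request, and then it is not priced, so the output is a matching. Each arrival takes one maximum-weight matching computation and $K$ list updates.

\begin{theorem}\label{thm:match}
On every input to Problem~\ref{prob:match} fixed in advance, Algorithm~\ref{alg:match} satisfies
\[
\E[\alg]\ge0.63216\cdot\opt .
\]
Consequently this ratio, which exceeds $1-1/e$, is achievable for binary AQI and for general AQI with the per-sub-packet delay \eqref{eq:per}.
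\end{theorem}

The proof is in Appendix~\ref{app:match}. The constants can be understood from a first-order expansion of the bounds proved there. Prices alone give $1-1/e$. Withdrawing a fraction $\varepsilon$ of the left nodes costs about $\varepsilon/e$, and reserving a fraction $1.3\varepsilon$ of the right nodes costs about $1.3(1-2/e)\varepsilon$. These losses total about $0.711\varepsilon$, while the reservations earn about $(1-e^{-1.3})\varepsilon\approx0.727\varepsilon$.

\section{General AQI Problem}
A matching values each pair of an item and a sub-slot separately. We next let the value of a slot depend on the whole set of items that it carries.

\begin{problem}[Online Resource Allocation with Locking, GS Bins]\label{prob:gs}
A finite set $B$ of bins is known. Resource $r\in R$ arrives at time $T_r$, and bin $b$ locks at time $T_b$. Each bin has a GS valuation $v_b$, not necessarily monotone. At any time, every $v_b$ can be evaluated on sets of resources that have arrived. When $b$ locks, it permanently receives a set $S_b$ of unallocated resources that have arrived. Resources may remain unallocated. The goal is to maximize $Z(S)=\sum_bv_b(S_b)$.
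\end{problem}

For monotone $v_b$ this is a special case of \cite[Problem 3]{rvr}. For unit-demand $v_b$ it is Problem~\ref{prob:match}.

We replace $v_b(X)$ by $v_b(\{r\in X:T_r\le T_b\})$, so that late resources have no value. This preserves the GS property. Define
\[
W(X)=\max\Big\{\sum_bv_b(X_b):\text{the }X_b\text{ are disjoint subsets of }X\Big\},
\]
and define the shares $\Delta_r$ as in \eqref{eq:share}. Number the resources $1,2,\dots$ in arrival order.

\begin{algorithm}[H]
\caption{Prices for Problem~\ref{prob:gs}}\label{alg:gs}
\begin{algorithmic}[1]
\State When $r$ arrives, draw $y_r$ independently with density $1/y$ on $[1/e,1]$, and set $\pi_r=y_r\Delta_r$.
\State When $b$ locks, give it a set $X$ of available resources that maximizes $v_b(X)-\pi(X)$. Among the maximizers, choose the one with the smallest $\sum_{r\in X}2^r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gs}
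On every input to Problem~\ref{prob:gs} fixed in advance, Algorithm~\ref{alg:gs} satisfies
\[
\E[\alg]\ge(1-1/e)\cdot\opt .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gs}. The bound is tight for this algorithm. On an unweighted graph with a perfect matching all shares equal $1$, and the algorithm is Ranking, whose ratio tends to $1-1/e$ on upper triangular graphs \cite{kvv}.

It remains to discuss the last-sub-packet delay \eqref{eq:last}. The guarantee claimed for it in \cite{rvr} rests on the assertion that the objective is monotone and submodular. This assertion fails. With linear $D_p$, positive $C_p$ and $g=0$, the second sub-packet of $p$ in a slot has a larger marginal value than the first, because the first has already paid for the delay. Theorem 2 of \cite{rvr} is unaffected as a statement about submodular objectives. However, no other algorithm can restore its application to \eqref{eq:last}.

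\begin{theorem}\label{thm:hard}
Consider Problem~\ref{prob:aqi} with the last-sub-packet delay \eqref{eq:last}. For every $\rho>0$, there are a convex $g$ and a finite set of inputs, with all $D_p$ and $C_p$ linear, such that every randomized online algorithm has $\E[\alg]\le\rho\cdot\opt$ and $\opt>0$ on one of these inputs.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The packet sizes in the construction grow as $\rho$ decreases.

\section{Special Cases of the AQI Problem}
\subsection{Hard Deadlines}
Suppose that packets have hard deadlines and no other delay cost. Then \eqref{eq:per} and \eqref{eq:last} agree. Giving weight $0$ to edges beyond the deadline, Theorem~\ref{thm:match} yields the ratio $0.63216$ for any packet sizes, concave utilities and convex energy cost.

\subsection{Speed Scaling with Multiple Servers}
Let server $s$ have a convex energy cost $g_{s,t}$ in slot $t$, known in advance, with $g_{s,t}(0)=0$. As in \cite{rvr}, sub-packets of one packet may be served in parallel. We use a separate family of sub-slots for each pair $(s,t)$. Theorem~\ref{thm:match} then gives the ratio $0.63216$ for the profit objective of Problem~\ref{prob:aqi} under \eqref{eq:per}, for any number of servers.

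\subsection{Per-Source Energy Costs}
Suppose that, in addition to the shared cost $g$, source $s$ pays a known convex cost $h_s(x)$, with $h_s(0)=0$, for sending $x$ of its own sub-packets in one slot. Let $R^s$ be its set of sub-packets. Under \eqref{eq:per}, slot $t$ has the valuation
\[
v_t(X)=\sum_{(p,i)\in X}\big[D_p(i)-D_p(i-1)-C_p(t-A_p+1)\big]-g(|X|)-\sum_sh_s(|X\cap R^s|)
\]
on the sub-packets that have arrived by $t$. A sum of concave functions of the counts on a laminar family is M$^\natural$-concave, and hence GS \cite{murota}. Sending sub-packets in order, as in Section~\ref{sec:binary}, Theorem~\ref{thm:gs} gives the ratio $1-1/e$.

\section{Conclusions}
Pricing each arrival by its contribution to the offline optimum gives the ratio $1-1/e$ for allocation with locking and GS bins. For matching, adding reservations gives strictly more. We have not determined the optimal randomized ratio for Problem~\ref{prob:match}, which lies between $0.63216$ and the bound $4/5$ of \cite{cf}. For packets with many sub-packets, the way delay is charged decides whether a constant ratio exists at all.

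\begin{thebibliography}{99}
\bibitem{rvr} N. Rajaraman, R. Vaze, and G. Reddy, ``Not just age but age and quality of information,'' arXiv:1812.08617, 2018.
\bibitem{ashlagi} I. Ashlagi, M. Burq, C. Dutta, P. Jaillet, A. Saberi, and C. Sholley, ``Maximum weight online matching with deadlines,'' arXiv:1808.03526, 2018.
\bibitem{fkmmp} J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. P\'al, ``Online ad assignment with free disposal,'' in \emph{WINE}, 2009.
\bibitem{fhtz} M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, ``Edge-weighted online bipartite matching,'' in \emph{FOCS}, 2020.
\bibitem{bc} G. Blanc and M. Charikar, ``Multiway online correlated selection,'' in \emph{FOCS}, 2021.
\bibitem{fh} A. Farhadi and M. Hajiaghayi, ``A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal,'' arXiv:2611.06896, 2026.
\bibitem{kvv} R. Karp, U. Vazirani, and V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{STOC}, 1990.
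\bibitem{vcjs} P. Vesel\'y, M. Chrobak, \L. Je\.z, and J. Sgall, ``A $\phi$-competitive algorithm for scheduling packets with deadlines,'' in \emph{SODA}, 2019.
\bibitem{rmix} F. Chin, M. Chrobak, S. Fung, W. Jawor, J. Sgall, and T. Tich\'y, ``Online competitive algorithms for maximizing weighted throughput of unit jobs,'' \emph{J. Discrete Algorithms}, 2006.
\bibitem{cf} F. Chin and S. Fung, ``Online scheduling with partial job values: Does timesharing or randomization help?'' \emph{Algorithmica}, 2003.
\bibitem{kpv} M. Kapralov, I. Post, and J. Vondr\'ak, ``Online submodular welfare maximization: Greedy is optimal,'' in \emph{SODA}, 2013.
\bibitem{agkm} G. Aggarwal, G. Goel, C. Karande, and A. Mehta, ``Online vertex-weighted bipartite matching and single-bid budgeted allocations,'' in \emph{SODA}, 2011.
\bibitem{djk} N. Devanur, K. Jain, and R. Kleinberg, ``Randomized primal-dual analysis of RANKING for online bipartite matching,'' in \emph{SODA}, 2013.
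\bibitem{effs} A. Eden, M. Feldman, A. Fiat, and K. Segal, ``An economic-based analysis of RANKING for online bipartite matching,'' arXiv:1804.06637, 2018.
\bibitem{kc} A. Kelso and V. Crawford, ``Job matching, coalition formation, and gross substitutes,'' \emph{Econometrica}, 1982.
\bibitem{lln} B. Lehmann, D. Lehmann, and N. Nisan, ``Combinatorial auctions with decreasing marginal utilities,'' \emph{Games Econ. Behav.}, 2006.
\bibitem{gs} F. Gul and E. Stacchetti, ``Walrasian equilibrium with gross substitutes,'' \emph{J. Econ. Theory}, 1999.
\bibitem{murota} K. Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{ci} R. Canetti and S. Irani, ``Bounding the power of preemption in randomized scheduling,'' \emph{SIAM J. Comput.}, 1998.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:match}}\label{app:match}
Write $\alg=\alg_{\rm res}+\alg_{\rm sale}$, where $\alg_{\rm res}$ is the weight collected at reserved right nodes and $\alg_{\rm sale}$ is the weight collected at the others. The following two lemmas are proved in Appendices~\ref{app:res} and~\ref{app:sale}.

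\begin{lemma}\label{lem:res}
$\E[\alg_{\rm res}]\ge\varepsilon(1-q/2)(1-\gamma^{-L})\,\opt$.
\end{lemma}

\begin{lemma}\label{lem:sale}
$\displaystyle\E[\alg_{\rm sale}]\ge\Big[(1-q)(1-y_0)-\frac{q^2}{2(1-q)}\Big]\opt$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
We have $\gamma^{-L}<0.27271$ and $y_0<0.367213$. Hence
\[
\varepsilon(1-q/2)(1-\gamma^{-L})>0.004346,\qquad (1-q)(1-y_0)>0.627851,\qquad \frac{q^2}{2(1-q)}<0.000031 .
\]
Adding the two lemmas gives $\E[\alg]\ge0.632166\cdot\opt$. The statements about AQI follow from the reduction in Section~\ref{sec:binary}.
\end{proof}

The next lemma contains all that we use about the shares. We state it for Problem~\ref{prob:gs}. It applies to Problem~\ref{prob:match} with $v_b(X)=\max_{a\in X}w_{ab}$.

\begin{lemma}\label{lem:share}
The shares are nonnegative and sum to $\opt$. If numbers $u_b,\tau_r\ge0$ satisfy $v_b(X)\le u_b+\tau(X)$ for all $b$ and $X$, then
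\[
\sum_bu_b\ge\sum_r(\Delta_r-\tau_r)^+ .
\]
\end{lemma}

\begin{proof}
The function $W$ is monotone, with $W(\emptyset)=0$ and $W(R)=\opt$. This gives the first claim.

Moreover, $W$ is the convolution of the $v_b$ and the zero function, so it is submodular by Remark~\ref{rem:gs}. Let $J=\{r:\Delta_r>\tau_r\}$, and let $J_{<r}$ be the members of $J$ that arrive before $r$. For $r\in J$, submodularity gives $\Delta_r\le W(J_{<r}\cup\{r\})-W(J_{<r})$. Summing over $J$ yields $\Delta(J)\le W(J)$.

Applying the hypothesis to an optimal allocation of $J$ gives $W(J)\le\sum_bu_b+\tau(J)$. Hence $\sum_bu_b\ge\Delta(J)-\tau(J)$, as required.
\end{proof}

\section{Proof of Lemma \ref{lem:res}}\label{app:res}
\begin{proof}
Let $\Sigma$ be the total weight on the final lists. We first bound $\Sigma$ by the primal-dual argument of \cite{fkmmp}, adapted to $L\ne K$.

Let $\alpha_{a,j}$ be the value of $w_{ab}-\beta_b$ just before request $(a,j)$ is placed at $b$, and let $\alpha_{a,j}=0$ if the request is not placed. Suppose that a request of weight $w$ enters a list $z_1\ge\dots\ge z_L$ with threshold $\beta$. Then $w>\beta\ge z_L$, so the new threshold $\beta'$ is at least $\beta$. The coefficients $\lambda_i$ increase with $i$, so the rearrangement inequality gives
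\[
\beta'\le\lambda_1w+\sum_{i=1}^{L-1}\lambda_{i+1}z_i=\lambda_1w+\gamma(\beta-\lambda_Lz_L).
\]
We have $K(\gamma-1)=1$, $K\lambda_1=1/(\gamma^L-1)$ and $K\gamma\lambda_L=\gamma^L/(\gamma^L-1)$. Therefore
\[
(w-\beta)+K(\beta'-\beta)\le\frac{w-z_L}{1-\gamma^{-L}} .
\]
The total weight on the lists grows by $w-z_L$ in this step. Summing over all steps, with $\beta_b$ now denoting the final thresholds,
\[
\sum_{a,j}\alpha_{a,j}+K\sum_b\beta_b\le\frac{\Sigma}{1-\gamma^{-L}} .
\]
If $w_{ab}>0$, then $b$ is unlocked when $a$ arrives. Since thresholds never decrease, $\alpha_{a,j}+\beta_b\ge w_{ab}$ for every $j$. Summing over $j$ and over the edges of an optimal matching gives
\begin{equation}\label{eq:lists}
\Sigma\ge K(1-\gamma^{-L})\,\opt .
\end{equation}

Now fix a final list, sorted so that $z_1\ge\dots\ge z_L$. Each request is active with probability $\eta$. Two requests are both active with probability $\eta^2$ if their owners differ, and with probability $0$ otherwise. So a request in position $i$ is the first active one with probability at least $\eta(1-(i-1)\eta)$. Placeholders have weight $0$. The expected weight collected from this list is therefore at least
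\[
\sum_{i=1}^Lz_i\,\eta\big(1-(i-1)\eta\big)\ge\eta(1-q/2)\sum_{i=1}^Lz_i ,
\]
by Chebyshev's sum inequality for two nonincreasing sequences. Summing over the lists and using \eqref{eq:lists} and $K\eta=\varepsilon$ proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:sale}}\label{app:sale}
Let $P$ be a set of left nodes with given prices, and let $H\subseteq B$. The \emph{run} $(P,H)$ visits the right nodes in locking order. At $b$, let $U_b$ be the highest bid of an unsold node of $P$, or $0$ if there is no positive bid. If $b\notin H$ and $U_b>0$, the highest bidder is sold to $b$. If $b\in H$, nothing is sold. A node that has not yet arrived has weight $0$ at $b$ and cannot bid a positive amount, so we may regard all of $P$ as present from the start.

The sales of Algorithm~\ref{alg:match} form the run in which $P$ is the set of priced nodes and $H$ is the set of reserved nodes. We call it the \emph{actual run}.

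\begin{lemma}\label{lem:mono}
If $P\subseteq P'$, with the same prices on $P$, and $H\subseteq H'$, then each $U_b$ in the run $(P',H')$ is at least its value in the run $(P,H)$.
\end{lemma}

\begin{proof}
We show by induction that the unsold set of the run $(P,H)$ is always contained in that of the run $(P',H')$. Suppose that $a$ is unsold in both just before $b$, and is sold to $b$ in the run $(P',H')$. Then $b\notin H$, and $a$ is also the highest bidder in the smaller unsold set. So $a$ is sold in both runs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sale}]
In the actual run,
\begin{equation}\label{eq:split}
\alg_{\rm sale}=\sum_{b\notin H}U_b+\sum_{a\text{ sold}}\pi_a .
\end{equation}
By the union bound, $\Pr[b\in H]\le L\eta=q$ for every $b$.

\medskip\noindent\emph{Step 1: Dividing the winning bids among the left nodes.}
Let $G_b(h)=\Pr[U_b\ge h\mid b\notin H]$ in the actual run. On a separate probability space, let $Y_b$ have the law of $U_b$ given $b\notin H$. Couple the $Y_b$ by evaluating all their quantile functions at one common uniform variable. Any events of the form $\{Y_b\ge h_b\}$ are then nested.

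Put $\tau_a=\max_b(w_{ab}-Y_b)^+$. For $z>0$, nesting gives $\Pr[\tau_a\le z]=\min_bG_b(w_{ab}-z)$. Apply Lemma~\ref{lem:share} with $u_b=Y_b$ and take expectations:
\begin{equation}\label{eq:layers}
\E\sum_{b\notin H}U_b\ \ge\ (1-q)\sum_b\E Y_b\ \ge\ (1-q)\sum_a\int_0^{\Delta_a}\min_bG_b(w_{ab}-z)\,dz .
\end{equation}

\medskip\noindent\emph{Step 2: The revenue of one left node.}
Fix $a$ with $\Delta:=\Delta_a>0$. Its price has the unconditional distribution $\nu(dz)=(1-q)\,dz/z$ on $I=[y_0\Delta,\Delta]$, of total mass $1-\varepsilon$. For $z\in I$, let $b(z)$ be the first right node that minimizes $G_b(w_{ab}-z)$. This choice is deterministic.

Let $\xi$ be the modes of all left nodes other than $a$. Let $P(\xi)$ be the priced nodes among them, and let $H(\xi)$ be the set of right nodes that they reserve. The shares and the lists remain those of the full input throughout. Define the \emph{offers} to $a$ by
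\[
o_c=w_{ac}-U_c\ \text{ in the run }(P(\xi),H(\xi)),\qquad
o^b_c=w_{ac}-U_c\ \text{ in the run }(P(\xi),H(\xi)\cup\{b\}).
\]
If $c$ locks before $b$, then $o^b_c=o_c$. Define two events, both determined by $\xi$:
\[
N(z)=\{o_c\le z\text{ for all }c\notin H(\xi)\},\qquad
N_b(z)=\{o^b_c\le z\text{ for all }c\notin H(\xi)\cup\{b\}\}.
\]

If $a$ has price $z$ and $N(z)$ fails, then $a$ is sold. Indeed, as long as $a$ is unsold, the other nodes behave as in the run $(P(\xi),H(\xi))$. At an unreserved $c$ with $o_c>z$, the bid of $a$ is then positive and strictly highest. Hence
\begin{equation}\label{eq:rev}
\E\big[\pi_a\mathbf 1\{a\text{ sold}\}\big]\ge(1-q)\int_I\big(1-\Pr[N(z)]\big)\,dz .
\end{equation}

Call a price $z\in I$ \emph{fragile} for $\xi$ if
\[
b(z)\notin H(\xi),\qquad o_{b(z)}>z,\qquad\text{and } N_{b(z)}(z)\text{ holds}.
\]
Let $F=F(\xi)$ be the set of fragile prices. These are prices at which reserving $b(z)$ could cost $a$ its sale. Step 3 bounds this loss, and Step 4 shows that fragile prices also produce a gain that cancels most of it.

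In both steps we fix $z\in I$ and write $b=b(z)$. We write $\Pr_b$ and $\E_b$ for probability and expectation given $b\notin H(\xi)$. Under $\Pr_b$ the modes in $\xi$ are still independent, each conditioned on not reserving $b$.

\medskip\noindent\emph{Step 3: The loss from reservations.}
We claim that
\begin{equation}\label{eq:loss}
\Pr[N(z)]\le{\Pr}_b[o_b\le z]+q\,{\Pr}_b[z\in F].
\end{equation}
If $b\notin H(\xi)$, then $N(z)$ implies $o_b\le z$. So ${\Pr}_b[N(z)]\le{\Pr}_b[o_b\le z]$.

If $b\in H(\xi)$, then $N(z)$ is the same as $N_b(z)$. Condition on the set of nodes that reserve $b$ under $\xi$. Redraw the mode of each of them, conditioned on not reserving $b$. The resulting vector $\xi'$ has law $\Pr_b$. Under $\xi$, the redrawn nodes were not priced and reserved only $b$. Thus
\[
P(\xi)\subseteq P(\xi'),\qquad H(\xi)\cup\{b\}\subseteq H(\xi')\cup\{b\}.
\]
By Lemma~\ref{lem:mono}, if $N_b(z)$ holds for $\xi$, then it holds for $\xi'$. So, if $\Pr[b\in H(\xi)]>0$,
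\[
\Pr[N(z)\mid b\in H(\xi)]\le{\Pr}_b[N_b(z)]\le{\Pr}_b[o_b\le z]+{\Pr}_b[z\in F].
\]
Averaging the two cases and using $\Pr[b\in H(\xi)]\le q$ proves \eqref{eq:loss}.

\medskip\noindent\emph{Step 4: The gain from fragile prices.}
Write $F_{<z}=F\cap[0,z)$. We claim that
\begin{equation}\label{eq:gain}
G_b(w_{ab}-z)\ge{\Pr}_b[o_b\le z]+\E_b\big[\mathbf 1\{z\in F\}\,\nu(F_{<z})\big].
\end{equation}
Given $b\notin H$, the vector $\xi$ has law $\Pr_b$ and is independent of the mode of $a$. This conditioning excludes no priced mode of $a$, so the price of $a$ has density at least that of $\nu$. It therefore suffices to show that $U_b\ge w_{ab}-z$ in the actual run in each of the following two disjoint cases.

\emph{Case 1: $o_b\le z$.} Whatever the mode of $a$, we have $P\supseteq P(\xi)$ and $H\supseteq H(\xi)$. Lemma~\ref{lem:mono} gives $U_b\ge w_{ab}-o_b\ge w_{ab}-z$.

\emph{Case 2: $z\in F$, and $a$ has a price $z'\in F_{<z}$.} We may assume that $z'$ differs from all the finitely many offers $o_c$, since the contrary has probability zero. Let $b'=b(z')$. Since $z'$ is fragile, every unreserved $c$ that locks before $b'$ has $o_c=o_c^{b'}<z'$, so $a$ is not sold there. Also $b'$ is unreserved and $o_{b'}>z'$. So $a$ is sold to $b'$, and $U_{b'}=w_{ab'}-z'$.

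For the other left nodes, selling $a$ to $b'$ has exactly the same effect as reserving $b'$. They therefore behave as in the run $(P(\xi),H(\xi)\cup\{b'\})$. By $N_{b'}(z')$, every unreserved $c\ne b'$ has
\[
U_c\ge w_{ac}-o^{b'}_c\ge w_{ac}-z'.
\]
Since $b$ is unreserved, we get $U_b\ge w_{ab}-z'\ge w_{ab}-z$, whether or not $b=b'$. This proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 5: Combining the bounds.}
The event $b\notin H(\xi)$ has probability at least $1-q$. So \eqref{eq:loss} and \eqref{eq:gain} give, for every $z\in I$,
\begin{align}
1-\Pr[N(z)]+\min_cG_c(w_{ac}-z)
&\ge1-\E_{b(z)}\big[\mathbf 1\{z\in F\}\,(q-\nu(F_{<z}))^+\big]\nonumber\\
&\ge1-\frac1{1-q}\,\E\big[\mathbf 1\{z\in F\}\,(q-\nu(F_{<z}))^+\big].\label{eq:level}
\end{align}
The density of $\nu$ is at least $(1-q)/\Delta$ on $I$. Fix $\xi$, and let $s$ be the Lebesgue measure of $F_{<z}$. Changing the variable from $z\in F$ to $s$ gives
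\begin{equation}\label{eq:quad}
\int_F(q-\nu(F_{<z}))^+\,dz\le\int_0^\infty\Big(q-\frac{(1-q)s}{\Delta}\Big)^+ds=\frac{q^2\Delta}{2(1-q)} .
\end{equation}
Integrate \eqref{eq:level} over $I$, apply \eqref{eq:quad}, and multiply by $1-q$. This shows that the right side of \eqref{eq:rev}, plus the term of $a$ in \eqref{eq:layers}, is at least
\[
\Big[(1-q)(1-y_0)-\frac{q^2}{2(1-q)}\Big]\Delta_a .
\]
Nodes with $\Delta_a=0$ contribute zero. Summing over $a$, and using \eqref{eq:split} and $\sum_a\Delta_a=\opt$, completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gs}}\label{app:gs}
Call a resource \emph{sold} if it is allocated, and let $U_b=v_b(S_b)-\pi(S_b)\ge0$. The theorem follows from Lemma~\ref{lem:share} and the next lemma.

\begin{lemma}\label{lem:thresh}
There are numbers $\tau_r\ge0$, each determined by the input and the prices of the resources other than $r$, such that:
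\begin{enumerate}
\item[(i)] $r$ is sold whenever $\pi_r<\tau_r$;
\item[(ii)] $v_b(X)\le U_b+\tau(X)$ for all $b$ and $X$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
We have $\alg=\sum_bU_b+\sum_{r\text{ sold}}\pi_r$. By (ii) and Lemma~\ref{lem:share}, $\sum_bU_b\ge\sum_r(\Delta_r-\tau_r)^+$ for every outcome of the prices.

If $\Delta_r>0$, then $\pi_r$ has density $1/z$ on $[\Delta_r/e,\Delta_r]$ and is independent of $\tau_r$. By (i),
\[
\E\big[\pi_r\mathbf 1\{r\text{ sold}\}\mid\tau_r\big]\ge\min(\tau_r,\Delta_r)-\Delta_r/e=(1-1/e)\Delta_r-(\Delta_r-\tau_r)^+ .
\]
This also holds if $\Delta_r=0$. Taking expectations and adding the two bounds gives $\E[\alg]\ge(1-1/e)\sum_r\Delta_r=(1-1/e)\opt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thresh}]
For a price vector $\mathbf x$, define
\[
\phi_b(\mathbf x)=\max_X\,[v_b(X)-\mathbf x(X)],\qquad
\theta_{b,r}(\mathbf x)=\max_{X\not\ni r}\,[v_b(X\cup\{r\})-\mathbf x(X)]-\max_{X\not\ni r}\,[v_b(X)-\mathbf x(X)].
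\]
The number $\theta_{b,r}(\mathbf x)$ does not depend on $\mathbf x_r$. Resource $r$ lies in some demanded set exactly when $\mathbf x_r\le\theta_{b,r}(\mathbf x)$, and in every demanded set when this inequality is strict. As a function of $\mathbf x_r$, the value $\phi_b$ is constant on $[\theta_{b,r}(\mathbf x),\infty)$.

Moreover, $\theta_{b,r}$ is nondecreasing. To see this, take $\mathbf x\le\mathbf x'$ and reset coordinate $r$ of both vectors to $\theta_{b,r}(\mathbf x)$. Then $r$ lies in a set demanded at $\mathbf x$. By Definition~\ref{def:gs} it lies in a set demanded at $\mathbf x'$, so $\theta_{b,r}(\mathbf x)\le\theta_{b,r}(\mathbf x')$.

Fix the prices $\pi$. We represent an unavailable resource by a fixed price $\Omega$, larger than every $\Delta_r+1$ and every $2|v_b(X)|$. Such a resource is never demanded. Let $\mathrm{Ch}_b(Q)$ be the set that $b$ chooses when $Q$ is available. A resource that arrives after $T_b$ is never chosen by $b$, so we may regard all resources as present from the start. The choice has two properties.
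\begin{enumerate}
\item[(a)] If $r\notin\mathrm{Ch}_b(Q)$, then $\mathrm{Ch}_b(Q\setminus\{r\})=\mathrm{Ch}_b(Q)$. This holds because the choice is the best subset of $Q$ in a fixed total order.
\item[(b)] If $r\in Q\subseteq Q'$ and $r\in\mathrm{Ch}_b(Q')$, then $r\in\mathrm{Ch}_b(Q)$. To see this, add $\zeta2^i$ to the price of each resource $i$. For small $\zeta>0$, both choices become unique maximizers. Now raise the prices on $Q'\setminus Q$ to $\Omega$ and apply Definition~\ref{def:gs}.
\end{enumerate}

Let $Q_b$ be the set of unsold resources just before $b$ locks. Let $Q_b^{r}$ be the corresponding set when $r$ is deleted and all other prices are kept. Property (b) and induction give $Q^r_b\subseteq Q_b$. Let $\pi^b$ equal $\pi$ on $Q_b$ and $\Omega$ elsewhere, and define $\pi^{b,r}$ from $Q_b^r$ in the same way. Then $\pi^b\le\pi^{b,r}$ and $U_b=\phi_b(\pi^b)$. Set
\[
\tau_r=\max_b\ \theta_{b,r}(\pi^{b,r})^+ .
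\]
This does not depend on $\pi_r$.

For (i), suppose that $\pi_r<\tau_r$ and that $r$ is never sold. By (a) and induction, $Q_b=Q_b^r\cup\{r\}$ for all $b$. At a bin $b$ that attains $\tau_r$, we then have $\theta_{b,r}(\pi^b)=\tau_r>\pi_r$. So every demanded set contains $r$, a contradiction.

For (ii), start from $\mathbf x=\pi^b$. One resource at a time, lower $\mathbf x_r$ to $\tau_r$ whenever $\mathbf x_r>\tau_r$. At each such step $\mathbf x\le\pi^b\le\pi^{b,r}$, so $\theta_{b,r}(\mathbf x)\le\tau_r$. Hence the step does not change $\phi_b$. At the end $\mathbf x\le\tau$, and so $\phi_b(\tau)\le\phi_b(\mathbf x)=U_b$. This is (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
We reduce from an \emph{interval problem}. Item $p$ has an arrival slot $A_p$, a length $k_p$ and a rate $\delta_p>0$. At most one item is served in each slot. Item $p$ can be served only in an unbroken sequence of at most $k_p$ slots that starts at $A_p$, and it earns $\delta_p$ per slot. Our hard inputs nest short items inside long ones, in the spirit of the lower bound of Canetti and Irani for preemptive scheduling \cite{ci}.

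\begin{lemma}\label{lem:interval}
For every $\rho>0$ there is a finitely supported distribution over nonempty inputs to the interval problem on which every deterministic online algorithm has $\E[\alg]\le\rho\,\E[\opt]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the distribution of Lemma~\ref{lem:interval}. Turn item $p$ into a packet with $k_p$ sub-packets, and set
\[
c_p=\delta_pk_p,\qquad C_p(x)=c_px,\qquad D_p(n)=(c_p+\delta_p)n,\qquad g(x)=\Lambda(x-1)^+,
\]
where $\Lambda$ is the largest value of $c_p+\delta_p$ in the support. Sending one sub-packet of $p$ in each of its first $n$ slots gives $V_p=\delta_pn$. So the AQI optimum is at least the optimum of the interval problem.

Conversely, any AQI schedule can be converted online into an interval schedule of at least the same value. First, keep only one sub-packet in each slot. Each deletion saves energy $\Lambda$ and lowers $V_p$ by at most $c_p+\delta_p$. Second, stop serving $p$ at the first slot, from $A_p$ onward, in which it is not served. A packet affected by this step had $V_p\le\delta_pk_p-c_p=0$, and now has $V_p\ge0$.

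Hence the bound of Lemma~\ref{lem:interval} holds for every deterministic AQI algorithm, and by averaging for every randomized one. Some input in the support then has $\E[\alg]\le\rho\cdot\opt$. All these inputs have $\opt>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Call $\rho\in(0,1]$ \emph{attainable} if such a distribution exists. The value $1$ is attainable. Let $\rho^*$ be the infimum of the attainable values.

Let $\mathcal D$ attain $\rho$, scaled so that $\E[\opt]=1$. Suppose that all its inputs fit in $\ell$ slots and have $\opt\le M$. For a small $s>0$, put $n_0=\lceil s^{-2}\rceil$. Draw $n\in\{1,\dots,n_0\}$ with $\Pr[n\ge j]=(1-s)^{j-1}$. The new input consists of $n$ independent copies of $\mathcal D$ in consecutive blocks of $\ell$ slots, together with one long item that arrives in slot $1$. The long item has total value $\rho/s$. Its length is fixed, and is so large that it earns at most $1$ in the first $n_0$ blocks.

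Fix a deterministic algorithm. Let $E_j$ be the event that $n\ge j$ and the long item is served in every slot before block $j$. Let $E'_j=\{n\ge j\}\setminus E_j$. Then
\[
\sum_j\big(\Pr[E_j]+\Pr[E'_j]\big)=\E[n]\le1/s .
\]
We bound the earnings in three parts.
\begin{enumerate}
\item Given $E'_j$ and the past, block $j$ is a fresh copy of $\mathcal D$. So its expected earnings are at most $\rho$.
\item Among the blocks $j$ for which $E_j$ holds, short items are served in at most one, since serving a short item ends the long item. These earnings are at most $M$.
\item The long item earns at most $1$ unless $E_n$ holds. For $j<n_0$ we have $\Pr[E_j\cap\{n=j\}]=s\Pr[E_j]$. So $E_n$ has probability at most $s\sum_j\Pr[E_j]+(1-s)^{n_0-1}$.
\end{enumerate}
For small $s$, it follows that
\[
\E[\alg]\le\rho\sum_j\Pr[E'_j]+M+1+\rho\sum_j\Pr[E_j]+\frac\rho s(1-s)^{n_0-1}\le\frac\rho s+M+2 .
\]

The optimum can serve either the long item or the $n$ copies. By Jensen's inequality given $n$, we have $\E[\opt]\ge\E\max(\rho/s,n)$. As $s\to0$, the variable $sn$ converges in distribution to an exponential variable of mean $1$. Hence
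\[
\liminf_{s\to0}\ s\,\E[\opt]\ge\rho+e^{-\rho}.
\]
Therefore $\rho^*\le\rho/(\rho+e^{-\rho})$ for every attainable $\rho$. Letting $\rho$ tend to $\rho^*$ gives $\rho^*\le\rho^*/(\rho^*+e^{-\rho^*})$. Since $x+e^{-x}>1$ for all $x>0$, we conclude that $\rho^*=0$.
\end{proof}

\end{document}
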